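# A MARTINGALE PROOF OF THE CENTRAL LIMIT THEOREM FOR THE WASSERSTEIN DISTANCE ON THE LINE

Claude

*Autonomous unpublished manuscript*

> Let $F_n$ be the empirical cdf of an i.i.d. sample from $F$. Del Barrio, Giné and Matrán showed that the Wasserstein distance $\int|F_n-F|$, centered and normalized, is asymptotically normal for a class of smooth laws with tails of order $(\log t)^\alpha/t^2$, $\alpha\ge-1$. We give a short proof of this theorem, including convergence of moments of order less than 2. It rests on an exact martingale representation for the absolute value of a centered binomial variable and needs no approximation by Brownian bridges. We also recover the limit theorems for finite variance. With an explicit norming, asymptotic normality is extended to every law of infinite variance in the domain of attraction of the normal law.

*AMS subject classifications.* Primary 60F05; secondary 60G42, 62G30.
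*Key words and phrases.* Wasserstein distance, empirical process, martingale central limit theorem, Efron–Stein inequality.

## 1. Introduction

Let $X, X_1, X_2,\dots$ be i.i.d. real random variables with cdf $F$ and quantile function $Q(t)=\inf\{x:F(x)\ge t\}$, and let $F_n$ be the empirical cdf of the first $n$ of the $X_i$. The $L_1$-Wasserstein distance between $F_n$ and $F$ equals $Z_n/n$, where

$$Z_n:=n\int_{-\infty}^\infty|F_n(t)-F(t)|\,dt .$$

The limit theory of $Z_n$ was developed by del Barrio, Giné and Matrán (1999), referred to below as DGM. Their hardest result, Theorem 6.7, concerns laws of infinite variance attracted to the normal law. To state it, put

$$\gamma_n:=\sqrt{\frac{2n}{\pi}}\int_{Q(1/n)}^{Q(1-1/n)}\sqrt{F(t)(1-F(t))}\,dt,\qquad \kappa:=1+\frac{2\log2}{\pi}-\frac4\pi .$$

**THEOREM 1.1.** *Suppose that $Q$ is differentiable, that $Q'$ is bounded on compact subintervals of $(0,1)$ and that, for some $\alpha\ge-1$,*

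$$\lim_{t\to0}\frac{t^{3/2}Q'(t)}{|\frac12\log t|^{\alpha/2}}=\lim_{t\to0}\frac{t^{3/2}Q'(1-t)}{|\frac12\log t|^{\alpha/2}}=1. \tag{1.1}$$

*Let $b_n^2=2^{3-\alpha}(\alpha+1)^{-1}n(\log n)^{\alpha+1}$ if $\alpha>-1$, and $b_n^2=16\,n\log\log n$ if $\alpha=-1$. Then*

$$\frac{Z_n-\gamma_n}{b_n}\to_d N(0,\kappa),$$

*and the absolute moments of every order $0<p<2$ converge. The same holds with $\mathbb EZ_n$ in place of $\gamma_n$.*

Two constants differ from the 1999 text. That text has $13/(3\pi)$ instead of $4/\pi$ in the variance, an error repaired in del Barrio, Giné and Matrán (2003). Also, its factor $2^{3-\alpha}/(\alpha+1)$ is undefined at $\alpha=-1$, where the correct value is 16.

The proof in DGM first passes to Brownian bridges through the weighted approximation of Csörgő, Csörgő, Horváth and Mason (1986), as Csörgő and Horváth (1993) had done for $\alpha=0$. Subsequential limits are shown to be infinitely divisible by cutting the Ornstein–Uhlenbeck path at hitting times, which requires a moving boundary estimate and several entropy bounds. Gaussian concentration and a theorem of Horn then identify these limits as normal, and Talagrand's inequality supplies the moments. We know of no other proof of the full theorem.

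None of these steps is needed here. We write the Doob martingale of $Z_n$ explicitly and apply the martingale central limit theorem to it. Its conditional variance is nearly constant because one observation has little effect on it, and this in turn holds because the atoms of a binomial law are small.

The same representation gives Theorem 5.1 of DGM. We prove it together with their Theorem 2.1, so that all their distributional limits for $Z_n$ in the normal domain of attraction are covered. Their results for non-normal stable domains are not treated. Below, $B$ is a Brownian bridge.

**THEOREM 1.2.** (a) *For any $F$, the following are equivalent:*

- (i) $\int\sqrt{F(1-F)}\,dt<\infty$;
- (ii) *$\sqrt n(F_n-F)$ converges in law in $L_1(\mathbb R)$ to $B\circ F$;*
- (iii) *$\{Z_n/\sqrt n\}$ is stochastically bounded.*

(b) *Suppose $\mathbb EX^2<\infty$. For any $c_k\searrow0$ and $d_k\nearrow1$ in $(0,1)$, the integrals $\int_{c_k}^{d_k}(|B|-\mathbb E|B|)\,dQ$ converge in every $L_p$, $p<\infty$, to a random variable $G$. Moreover, $(Z_n-\mathbb EZ_n)/\sqrt n\to_d G$, with convergence of moments of order $p<2$.*

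The article is arranged as follows.

1. Section 2 derives the martingale representation.
2. Section 3 proves Theorem 1.1. These two sections contain its entire proof.
3. Section 4 proves Theorem 1.2.
4. DGM conjectured asymptotic normality for all laws of infinite variance in the normal domain of attraction. The Appendix proves this, taking as norming the standard deviation of the corresponding Brownian bridge functional.

Several ideas are borrowed. The change of scale in Section 2 is the classical one that turns a Brownian bridge into an Ornstein–Uhlenbeck process, and DGM use it too, as they do the trimming at levels $1/n$ and $1-1/n$. Identity (2.2) is a discrete Clark formula [see Privault (2008)]. Doob martingales are a standard route to central limit theorems [e.g., Kesten and Lee (1996)]. The plan of reducing normality to the concentration of a random variance, and bounding the latter by the Efron–Stein inequality, follows Chatterjee (2008). That inequality was applied to transportation costs by del Barrio and Loubes (2019). Del Barrio, González-Sanz, Loubes and Rodríguez-Vítores (2025) use it to get $\operatorname{Var}Z_n\le n\operatorname{Var}X$, and they prove a finite variance limit theorem that also covers the distance from $F_n$ to laws other than $F$. Accordingly, we claim little novelty for Section 4.

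## 2. A martingale representation

In this section $F$ is arbitrary. We take $X_i=Q(U_i)$, with $U_i$ independent and uniform on $(0,1)$, and let $\mathcal F_i=\sigma(U_1,\dots,U_i)$. For $x\in\mathbb R$ define

$$u(x)=\frac1{1+e^{-2x}},\qquad s(x)=\sqrt{u(x)(1-u(x))}=\frac1{e^x+e^{-x}},$$

$$\eta_i(x)=\frac{I_{U_i\le u(x)}-u(x)}{s(x)},\qquad \xi_n(x)=\frac1{\sqrt n}\sum_{i=1}^n\eta_i(x).$$

Since $u/(1-u)=e^{2x}$, we have

$$\mathbb E\eta_i(x)=0,\qquad \mathbb E\eta_i(x)\eta_i(y)=e^{-|x-y|},\qquad|\eta_i(x)|\le 1/s(x). \tag{2.1}$$

Let $\mu$ be the image of the measure $\sqrt{F(t)(1-F(t))}\,dt$ under the map $t\mapsto u^{-1}(F(t))$. Equivalently, $\mu$ is the image of $\sqrt{t(1-t)}\,dQ(t)$ under $u^{-1}$. It is finite on bounded sets. For a Borel set $E$, put

$$T_n(E)=\int_E|\xi_n|\,d\mu,\qquad \tau^2(E)=\int_E\int_Ee^{-|x-y|}\,d\mu(x)\,d\mu(y).$$

As $X_i\le t$ if and only if $U_i\le F(t)$, we have $Z_n=\sqrt n\,T_n(\mathbb R)$.

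**LEMMA 2.1.** *Fix $n$. There are $\mathcal F_{i-1}$-measurable processes $g_i$, $1\le i\le n$, such that $|g_i|\le1$ and*

$$|\xi_n(x)|-\mathbb E|\xi_n(x)|=\frac1{\sqrt n}\sum_{i=1}^n g_i(x)\eta_i(x). \tag{2.2}$$

*If $j<i<n$, and primes denote the result of replacing $U_j$ by another value $U_j'$, then*

$$|g_i(x)-g_i'(x)|\le\frac{2}{\sqrt{n-i}}\,|\eta_j(x)-\eta_j'(x)|. \tag{2.3}$$

PROOF. Fix $x$ and write $u=u(x)$, $s=s(x)$. Let $k_i=\#\{j\le i:U_j\le u\}$, and let $\phi_i(k)=\mathbb E|k+Y-nu|$, where $Y$ is binomial $(n-i,u)$. Then $\phi_i(k_i)=\mathbb E(|k_n-nu|\mid\mathcal F_i)$. Set

$$g_i(x)=\phi_i(k_{i-1}+1)-\phi_i(k_{i-1}),$$

which lies in $[-1,1]$. We have $\phi_i(k_i)=\phi_i(k_{i-1})+g_i(x)I_{U_i\le u}$. Subtracting the conditional expectation given $\mathcal F_{i-1}$ shows that the $i$th increment of the martingale $\phi_i(k_i)$ is $g_i(x)(I_{U_i\le u}-u)$. Summing over $i$ and dividing by $s\sqrt n$ gives (2.2).

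Replacing $U_j$ moves $k_{i-1}$ by $s|\eta_j(x)-\eta'_j(x)|$, which is 0 or 1. So (2.3) follows once the second differences of $\phi_i$ are bounded by $2/(s\sqrt m)$, where $m=n-i$. Because $\sum_{l\in\mathbb Z}(1-|l-nu|)^+=1$,

$$0\le\phi_i(k+1)-2\phi_i(k)+\phi_i(k-1)=2\,\mathbb E(1-|k+Y-nu|)^+\le2\max_l\Pr\{Y=l\}.$$

Finally, Fourier inversion gives

$$\Pr\{Y=l\}\le\frac1{2\pi}\int_{-\pi}^{\pi}\big(1-4s^2\sin^2(t/2)\big)^{m/2}dt\le\frac1{2\pi}\int_{-\infty}^\infty e^{-2ms^2t^2/\pi^2}dt\le\frac1{s\sqrt m}.\qquad\square$$

By (2.1), (2.2) and orthogonality of martingale differences, the covariance $c_n(x,y):=\operatorname{Cov}(|\xi_n(x)|,|\xi_n(y)|)$ satisfies

$$|c_n(x,y)|=e^{-|x-y|}\,\Big|\frac1n\sum_{i=1}^n\mathbb Eg_i(x)g_i(y)\Big|\le e^{-|x-y|}. \tag{2.4}$$

For bounded $E$, integrating (2.2) gives

$$T_n(E)-\mathbb ET_n(E)=\sum_{i=1}^nD_i,\qquad D_i:=\frac1{\sqrt n}\int_Eg_i\eta_i\,d\mu. \tag{2.5}$$

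The martingale differences $D_i$ satisfy $|D_i|\le n^{-1/2}\int_Es^{-1}d\mu$, and their conditional variances are

$$v_i:=\mathbb E(D_i^2\mid\mathcal F_{i-1})=\frac1n\int_E\int_Eg_i(x)g_i(y)e^{-|x-y|}\,d\mu(x)\,d\mu(y)\le\frac{\tau^2(E)}n. \tag{2.6}$$

## 3. Limit theorems I: infinite variance

We need three standard results.

MARTINGALE CENTRAL LIMIT THEOREM [Hall and Heyde (1980), Corollary 3.1]. For each $n$, let $D_{n,i}$, $i\le n$, be martingale differences for $(\mathcal F_i)$, bounded in absolute value by constants $\varepsilon_n\to0$. If $\sum_i\mathbb E(D_{n,i}^2\mid\mathcal F_{i-1})$ converges in probability to a constant $c>0$, then $\sum_iD_{n,i}\to_dN(0,c)$.

EFRON–STEIN INEQUALITY [Efron and Stein (1981), Steele (1986)]. Let $v$ be a square integrable function of finitely many independent variables, and let $v^{(j)}$ be its value when the $j$th variable is replaced by an independent copy. Then $\operatorname{Var}v\le\frac12\sum_j\mathbb E(v-v^{(j)})^2$.

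MEAN CENTRAL LIMIT THEOREM [Goldstein (2010), Theorem 1.1]. Let $\eta_i$ be i.i.d. with mean 0 and variance 1, and let $f$ be 1-Lipschitz. Then $\mathbb Ef(n^{-1/2}\sum_{i\le n}\eta_i)$ differs from the standard normal mean of $f$ by at most $\mathbb E|\eta_1|^3/\sqrt n$.

The last result is applied only to two-point variables and $f(x)=|x|$, in order to identify the centering.

For $n\ge3$ let $L_n=\frac12\log(n-1)$ and $J_n=[-L_n,L_n)$. Then $u(-L_n)=1/n$ and $u(L_n)=1-1/n$, so that $\gamma_n=\sqrt{2n/\pi}\,\mu(J_n)$. Write

$$T_n=T_n(J_n),\qquad\tau_n=\tau(J_n),\qquad A_n=\sup_{x\in\mathbb R}\int_{J_n}e^{-|x-y|}\,d\mu(y).$$

**PROPOSITION 3.1.** *Let $F$ be arbitrary, and suppose that positive numbers $\beta_n$ satisfy:*

- (i) *$\tau_n=O(\beta_n)$ and $A_n=o(\beta_n)$;*
- (ii) *$\int_{J_n^c}e^{-\theta(|x|-L_n)}\,d\mu(x)=o(\beta_n)$ for every $\theta>0$;*
- (iii) *$\operatorname{Var}(T_n)/\beta_n^2\to c>0$.*

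*Then $(Z_n-\gamma_n)/(\sqrt n\beta_n)\to_dN(0,c)$, with convergence of absolute moments of order $0<p<2$, and $\mathbb EZ_n$ may replace $\gamma_n$.*

PROOF. We treat in turn the three terms of

$$\frac{Z_n-\gamma_n}{\sqrt n}=(T_n-\mathbb ET_n)+\big(\mathbb ET_n-\sqrt{2/\pi}\,\mu(J_n)\big)+T_n(J_n^c). \tag{3.1}$$

*The main term.* Take $E=J_n$ in (2.5) and (2.6). Since $e^{L_n}\le\sqrt n$,

$$|D_i|\le\frac1{\sqrt n}\int_{J_n}\frac{d\mu}{s}\le\int_{J_n}\big(e^{-(L_n-x)}+e^{-(x+L_n)}\big)\,d\mu(x)\le2A_n. \tag{3.2}$$

Let $j<i<n$, and replace $U_j$ by an independent copy. By (2.6), the bound $|g_i|\le1$ and (2.3),

$$|v_i-v_i'|\le\frac{2A_n}n\int_{J_n}|g_i-g_i'|\,d\mu\le\frac{4A_n}{n\sqrt{n-i}}\int_{J_n}|\eta_j-\eta_j'|\,d\mu .$$

The function $x\mapsto\eta_j(x)-\eta_j'(x)$ does not change sign. Hence, by (2.1), the last integral has second moment $2\tau_n^2$. The Efron–Stein inequality now gives

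$$\operatorname{Var}v_i\le\frac{16A_n^2\tau_n^2}{n(n-i)},\qquad i<n.$$

Also $0\le v_n\le\tau_n^2/n$. Adding standard deviations,

$$\Big(\operatorname{Var}\sum_{i=1}^nv_i\Big)^{1/2}\le8A_n\tau_n+\frac{\tau_n^2}n=o(\beta_n^2).$$

The mean of $\sum_iv_i$ is $\operatorname{Var}T_n$, so $\beta_n^{-2}\sum_iv_i\to c$ in probability. Together with (3.2), this yields $(T_n-\mathbb ET_n)/\beta_n\to_dN(0,c)$ by the martingale central limit theorem.

*The centering.* We have $\mathbb E|\eta_1(x)|^3\le1/s(x)$, and therefore $\big|\mathbb E|\xi_n(x)|-\sqrt{2/\pi}\big|\le1/(s(x)\sqrt n)$. By the integral bound in (3.2), the second term of (3.1) is at most $2A_n=o(\beta_n)$ in absolute value.

*The tails.* Let $1\le r<2$ and $\theta=2/r-1\in(0,1]$. The centered binomial variable $S=\sqrt n\,s(x)\xi_n(x)$ satisfies

$$\mathbb E|S|^r\le\mathbb E|S|+\mathbb ES^2\le3ns^2(x).$$

Since $\sqrt n\,s(x)\le\sqrt2\,e^{L_n-|x|}$, it follows that

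$$\|\xi_n(x)\|_r\le3\big(\sqrt n\,s(x)\big)^\theta\le5e^{-\theta(|x|-L_n)} .$$

Minkowski's inequality and (ii) give $\|T_n(J_n^c)\|_r=o(\beta_n)$.

Thus, after division by $\beta_n$, the first term of (3.1) converges in law and is bounded in $L_2$, while the other two tend to zero in $L_r$ for every $r<2$. This proves convergence in law and, by uniform integrability, convergence of moments. Taking expectations in (3.1) gives $\mathbb EZ_n-\gamma_n=o(\sqrt n\beta_n)$. $\square$

To verify (iii) we compute the limit of $c_n$. The absolute values of two jointly normal standard variables with correlation $\rho$ have covariance

$$K(\rho)=\frac2\pi\big(\rho\arcsin\rho+\sqrt{1-\rho^2}-1\big)$$

[Nabeya (1951)]. Since $\int_0^1\arcsin\rho\,d\rho=\pi/2-1$ and $\int_0^1(\sqrt{1-\rho^2}-1)\rho^{-1}d\rho=\log2-1$,

$$\frac12\int_{-\infty}^\infty K(e^{-|h|})\,dh=\int_0^1K(\rho)\,\frac{d\rho}\rho=\kappa. \tag{3.3}$$

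**LEMMA 3.2.** *If $\ell_n\to\infty$, then $c_n(x,y)-K(e^{-|x-y|})\to0$ uniformly for $|x|,|y|\le L_n-\ell_n$.*

PROOF. It suffices to consider sequences $x_n,y_n$ in this range along which $e^{-|x_n-y_n|}$ has a limit $\rho$. The vector $(\xi_n(x_n),\xi_n(y_n))$ is a sum of $n$ i.i.d. centered vectors whose coordinates are bounded by $2e^{-\ell_n}$. By (2.1) and Lindeberg's theorem, it converges in law to a standard normal pair with correlation $\rho$. The fourth moments of its coordinates are at most $3+4e^{-2\ell_n}$, so $c_n(x_n,y_n)\to K(\rho)$. $\square$

PROOF OF THEOREM 1.1. Here $Q$ is locally Lipschitz and $u'=2s^2$. So $\mu$ has the locally bounded density $w(x)=2s^3(x)Q'(u(x))$, and (1.1) says that

$$w(x)\sim2|x|^{\alpha/2}\qquad\text{as }|x|\to\infty. \tag{3.4}$$

Put $w_n=wI_{J_n}$, $\beta_n^2=2\int w_n^2\,dx$ and $M_n=1+L_n^{\alpha/2}$. By (3.4),

$$\beta_n^2\sim\frac{16L_n^{\alpha+1}}{\alpha+1}\quad(\alpha>-1),\qquad\beta_n^2\sim16\log L_n\quad(\alpha=-1).$$

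Hence $\sqrt n\beta_n\sim b_n$ and $M_n=o(\beta_n)$. We check the conditions of Proposition 3.1 with $c=\kappa$.

There is a constant $C$ such that $w\le CM_n$ on $J_n$ and $w(x)\le CM_n(1+|x|-L_n)^{|\alpha|/2}$ off $J_n$. Therefore $A_n$ and the integral in (ii) are both $O(M_n)$. By the Cauchy–Schwarz inequality,

$$\int w_n(x)w_n(x+h)\,dx\le\beta_n^2/2\qquad\text{for all }h. \tag{3.5}$$

Integrating (3.5) against $e^{-|h|}dh$ gives $\tau_n\le\beta_n$. This proves (i) and (ii).

For (iii), write

$$\operatorname{Var}T_n=\int\psi_n(h)\,dh,\qquad\psi_n(h):=\int c_n(x,x+h)\,w_n(x)w_n(x+h)\,dx .$$

By (2.4) and (3.5), $|\psi_n(h)|/\beta_n^2\le e^{-|h|}/2$. Fix $h$, and let $\ell_n=\beta_n/M_n$, which tends to infinity. Uniformly on $J_n'=\{x:\ell_n\le|x|\le L_n-\ell_n\}$, Lemma 3.2 and (3.4) give

$$c_n(x,x+h)\to K(e^{-|h|}),\qquad w_n(x+h)/w_n(x)\to1 .$$

The set $J_n\setminus J_n'$ has length at most $4\ell_n$. Its contributions to $\psi_n(h)$ and to $\int w_n^2$ are thus $O(\ell_nM_n^2)=o(\beta_n^2)$. It follows that $\psi_n(h)/\beta_n^2\to K(e^{-|h|})/2$. Dominated convergence and (3.3) give $\operatorname{Var}(T_n)/\beta_n^2\to\kappa$. $\square$

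## 4. Limit theorems II: finite variance

Let $V(x)=B(u(x))/s(x)$. This is a centered Gaussian process with covariance $e^{-|x-y|}$.

**LEMMA 4.1.** *If $\mu(E)<\infty$, then $\xi_n$ converges in law to $V$ in $L_1(E,\mu)$.*

PROOF. Let $\pi_k$ be Borel maps of $\mathbb R$ with finite range such that $\pi_k(x)\to x$ for every $x$. For each $k$, the multivariate central limit theorem shows that $\xi_n\circ\pi_k$ converges in law to $V\circ\pi_k$ in $L_1(E,\mu)$. By (2.1),

$$\mathbb E\int_E|\xi_n-\xi_n\circ\pi_k|\,d\mu\le\int_E\big(2-2e^{-|x-\pi_k(x)|}\big)^{1/2}d\mu(x),$$

and the same bound holds for $V$. The right side is free of $n$ and tends to zero as $k\to\infty$. Theorem 4.2 of Billingsley (1968) completes the proof. $\square$

PROOF OF THEOREM 1.2. (a) Condition (i) says that $\mu(\mathbb R)<\infty$. The map $f\mapsto\sqrt{F(1-F)}\,f(u^{-1}\circ F)$, taken to be zero where $F\in\{0,1\}$, is an isometry of $L_1(\mu)$ into $L_1(\mathbb R)$. It sends $\xi_n$ to $\sqrt n(F_n-F)$ and $V$ to $B\circ F$. So (i) implies (ii) by Lemma 4.1, and (ii) clearly implies (iii).

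For bounded $E$ with $\mu(E)>0$, the variable $\int_E|V|\,d\mu$ has mean $\sqrt{2/\pi}\,\mu(E)$ and second moment at most $\mu(E)^2$. By the Paley–Zygmund inequality, it exceeds half its mean with probability at least $1/(2\pi)$. As $Z_n/\sqrt n\ge T_n(E)$, Lemma 4.1 gives

$$\liminf_n\Pr\big\{Z_n/\sqrt n>\mu(E)/\sqrt{2\pi}\big\}\ge1/(2\pi).$$

If (i) fails, $\mu(E)$ can be made arbitrarily large, so (iii) fails.

(b) For bounded $E$ let $G(E)=\int_E(|V|-\mathbb E|V|)\,d\mu$. Lemma 4.1 and the bound $\mathbb ET_n(E)^2\le\mu(E)^2$ give

$$T_n(E)-\mathbb ET_n(E)\to_dG(E). \tag{4.1}$$

Fix $\lambda\in\mathbb R$. For large $n$, the differences in (2.5) satisfy $|\lambda D_i|\le1$. Then the inequality $e^z\le1+z+z^2$ for $|z|\le1$, together with (2.6), gives $\mathbb E(e^{\lambda D_i}\mid\mathcal F_{i-1})\le e^{\lambda^2\tau^2(E)/n}$. Iterating and letting $n\to\infty$, we get $\mathbb Ee^{\lambda G(E)}\le e^{\lambda^2\tau^2(E)}$. Consequently,

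$$\|G(E)\|_p\le C_p\,\tau(E)\qquad\text{for every }p<\infty. \tag{4.2}$$

The integrals in the statement are the variables $G(E_k)$ for bounded intervals $E_k\uparrow\mathbb R$. Since

$$\tau^2(\mathbb R)=\iint\big(F(t\wedge t')-F(t)F(t')\big)\,dt\,dt'=\operatorname{Var}X<\infty,$$

we have $\tau(E_k^c)\to0$. By (4.2), $G(E_k)$ is Cauchy in every $L_p$, and its limit $G$ does not depend on the choice of intervals.

Integrability of $X$ gives $\mathbb EZ_n<\infty$, and (2.4) gives $\operatorname{Var}T_n(E_k^c)\le\tau^2(E_k^c)$ for all $n$. So (4.1) and Billingsley's theorem yield $(Z_n-\mathbb EZ_n)/\sqrt n\to_dG$. Moments of order $p<2$ converge because $\operatorname{Var}(Z_n/\sqrt n)\le\tau^2(\mathbb R)$. $\square$

## APPENDIX

Proposition 3.1 assumes no smoothness of $F$, and it applies to all laws of infinite variance in the domain of attraction of the normal law. Such laws are integrable and satisfy

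$$q^2\Pr\{|X|\ge q\}=o\big(\mathbb EX^2I_{|X|\le q}\big)\qquad\text{as }q\to\infty \tag{A.1}$$

[Feller (1971), Chapter XVII]. Define

$$\sigma_n^2=\int_{J_n}\int_{J_n}K(e^{-|x-y|})\,d\mu(x)\,d\mu(y)=\operatorname{Var}\int_{[1/n,\,1-1/n)}|B|\,dQ .$$

**THEOREM A.1.** *If $X$ is in the domain of attraction of the normal law and $\mathbb EX^2=\infty$, then*

$$\frac{Z_n-\gamma_n}{\sqrt n\,\sigma_n}\to_dN(0,1),$$

*with convergence of absolute moments of order $0<p<2$, and $\mathbb EZ_n$ may replace $\gamma_n$. Moreover, $\tau_n^2/(2\pi)\le\sigma_n^2\le\tau_n^2$.*

We make no claim that $\sigma_n/\tau_n$ converges.

PROOF. Let $\hat\mu_n$ be the Fourier transform of the restriction of $\mu$ to $J_n$. For $a>0$,

$$\mathcal E_n(a):=\int_{J_n}\int_{J_n}e^{-a|x-y|}\,d\mu(x)\,d\mu(y)=\frac1\pi\int\frac{a}{a^2+z^2}\,|\hat\mu_n(z)|^2\,dz,$$

so $\mathcal E_n(a/2)\le2\mathcal E_n(a)$. Since $K'(\rho)=(2/\pi)\arcsin\rho$, we have $\rho^2/\pi\le K(\rho)\le\rho$ on $[0,1]$. These two facts give the bounds on $\sigma_n$. It remains to check the conditions of Proposition 3.1 with $\beta_n=\sigma_n$ and $c=1$.

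For $L\ge1$ put

$$\tau(L)=\tau([-L,L)),\qquad \varepsilon=u(-L),\qquad q=|Q(\varepsilon)|\vee|Q(1-\varepsilon)|.$$

Then $\tau^2(L)$ is the variance of $\tilde X=(X\vee Q(\varepsilon))\wedge Q(1-\varepsilon)$. As $L\to\infty$, both $q$ and $\tau(L)$ tend to infinity, while $\mathbb E\tilde X$ stays bounded. We have $\Pr\{|X|\ge q\}\ge\varepsilon$ and $\mathbb EX^2I_{|X|\le q}\le\mathbb E\tilde X^2+2\varepsilon q^2$. Thus (A.1) implies $\varepsilon q^2=o(\tau^2(L))$.

On the shell $[-L,L)\setminus[-L+1,L-1)$ we have $s\le e\sqrt{2\varepsilon}$, and the corresponding values of $t$ lie in $[-q,q]$. So the $\mu$-measure $m(L)$ of this shell satisfies

$$m(L)\le2e\sqrt{2\varepsilon}\,q=o(\tau(L)). \tag{A.2}$$

Since $\tau(L)$ is nondecreasing and unbounded, it follows that $M_n:=\sup_x\mu([x,x+1]\cap J_n)=o(\tau_n)$. As $A_n\le4M_n$, condition (i) holds.

Next, $\tau(E)=\|\int_E\eta_1\,d\mu\|_2$ for bounded $E$, so $\tau(L+1)\le\tau(L)+m(L+1)$. By (A.2), $\tau(L+1)/\tau(L)\to1$. Given $\theta>0$, we therefore have $\tau(L_n+k)\le e^{\theta k/2}\tau_n$ for all $k\ge1$ once $n$ is large. The integral in (ii) is at most $\sum_{k\ge1}e^{-\theta(k-1)}m(L_n+k)$, which is then $o(\tau_n)$ by (A.2).

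For (iii), let $\Delta_n(x,y)=|c_n(x,y)-K(e^{-|x-y|})|$, which is at most $2e^{-|x-y|}$. Let $\ell_n=\tau_n/M_n$, which tends to infinity. The pairs in $J_n^2$ with $|x|\vee|y|>L_n-\ell_n$ contribute $O(A_n\ell_nM_n)=o(\tau_n^2)$ to $\iint\Delta_n\,d\mu\,d\mu$. On the remaining pairs, Lemma 3.2 gives $\Delta_n\le\delta_n$ with $\delta_n\to0$, and hence $\Delta_n\le\sqrt{2\delta_n}\,e^{-|x-y|/2}$. They contribute at most

$$\sqrt{2\delta_n}\,\mathcal E_n(1/2)\le2\sqrt{2\delta_n}\,\tau_n^2 .$$

Therefore $\operatorname{Var}T_n=\sigma_n^2+o(\sigma_n^2)$. $\square$
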